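\documentclass[11pt,fleqn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Op}{O_p(N^{-1/2})}
\newcommand{\bw}{\bs{w}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bQ}{\bs{Q}}
\newcommand{\bq}{\bs{q}}
\newcommand{\beps}{\bs{\varepsilon}}
\newcommand{\bet}{\bs{\eta}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bga}{\bs{\gamma}}
\newcommand{\bde}{\bs{\delta}}
\newcommand{\bOm}{\bs{\Omega}_{\eta}}

\begin{document}

\title{Combining individual and pooled panel forecasts:\\
A short derivation of the optimal weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
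\maketitle

\begin{abstract}
Pesaran, Pick, and Timmermann derive the optimal weight for combining
individual and pooled forecasts in panels with weakly exogenous regressors and
correlated heterogeneity. We give a short proof of their formula and of the two
expansions of mean squared forecast errors behind it. Once the pooled estimator
is centered at the population projection coefficient, all three results follow
from two applications of Chebyshev's inequality. The formula needs two
conditions that the original proof uses but that its assumptions do not imply.
We state them, show by example that neither can be dropped, and correct two
auxiliary claims.
\end{abstract}

\section{Introduction}

A forecaster with a short panel can fit one regression per unit and accept
noisy estimates, or fit a single regression and accept a bias from
heterogeneity. \citet{PPT}, henceforth PPT, quantify these two costs in their
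Propositions~1 and~2. Their main result, Proposition~3, builds on these to give
the combination of the two forecasts with the smallest average mean squared
forecast error (MSFE). With $N$ units and $T$ periods, the weight on the
individual forecast is
\begin{equation}\label{main}
\omega^*_{NT}=\frac{\Delta_{NT}-T^{-1}\psi_{NT}}
{\Delta_{NT}+T^{-1}h_{NT}-2T^{-1}\psi_{NT}}+\Op ,
\end{equation}
where $h_{NT}$ measures estimation error, $\Delta_{NT}$ measures neglected
heterogeneity, and $\psi_{NT}$ is a cross term.

This paper gives a simpler proof of all three propositions. PPT expand the
pooled estimator around the mean coefficient, which is not its limit under
correlated heterogeneity. They must therefore carry products of random matrix
averages through the calculation. This calls for a perturbation lemma for
matrix inverses, term-by-term limits for the pooled MSFE, a further expansion
for the product of the two forecast errors, and an auxiliary regression to sign
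$\Delta_{NT}$.

We center at the population projection coefficient instead. Up to a negligible
term, each forecast error is then the future shock minus a scalar that depends
on one unit only. The quantities $T^{-1}h_{NT}$, $\Delta_{NT}$, and
$T^{-1}\psi_{NT}$ are the second moments of these two scalars. None of the four
steps just listed is needed, and no sample matrix has to be shown to converge.
The argument keeps the generality of the original: $T$ can be fixed, regressors
weakly exogenous, heterogeneity correlated, and units differently distributed.

The printed statement of the result needs some repair. PPT's proof of
\eqref{main} treats the denominator as bounded away from zero, and it takes one
particular average to converge at rate $N^{-1/2}$. Their assumptions imply
neither property. Without the first the ratio can be $0/0$, and without the
second \eqref{main} can fail even in the limit. We therefore state both as
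hypotheses. Under strict exogeneity the first is automatic and the second is
equivalent to \eqref{main}. In addition, the strict inequalities in their
part~(a), and the simplified form of $\Delta_{NT}$ in their part~(b), are false
without further conditions. We give counterexamples and prove corrected
versions.

\paragraph*{Related literature}
The optimal combination of two forecasts is due to \citet{BG}, and its
interpretation as a regression coefficient to \citet{GR}. Centering a
misspecified least squares estimator at the population projection is a standard
device; see \citet{White} and \citet{HKZ}. \citet{BBGS} use it in heterogeneous
panels to separate estimation error, heterogeneity bias, and noise, and they
obtain upper bounds on the MSFE of an aggregate. A sample version of the
projection appears in PPT's own proof that $\Delta_{NT}\ge0$. Our contribution
is to base the whole derivation on it. \citet{KSD} derive exact conditional
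MSFEs for individual and pooled forecasts. They take the slopes as fixed and
the errors as independent of the regressors, so their results do not cover
\eqref{main}. We know of no proof of \eqref{main} other than that of PPT.

\paragraph*{Outline}
Section~\ref{sec:setup} sets out the model. Section~\ref{sec:msfe} expands the
MSFEs, Section~\ref{sec:comb} gives the optimal weight, and
Section~\ref{sec:conc} concludes. The proofs and counterexamples are in the
appendix.

\section{Setup and assumptions}\label{sec:setup}

\subsection{Panel regression model}

For $i=1,\dots,N$ and $t=1,\dots,T+1$, let
\[
y_{it}=\bth_i'\bw_{it}+\varepsilon_{it},\qquad
\bth_i=\bth+\bet_i,\qquad \bw_{it}=(1,\bs{x}_{it}')',
\]
where $\bth$ is nonrandom. The first $T$ observations on unit $i$ are stacked
as $\bs{y}_i=\bW_i\bth_i+\beps_i$, and $\bQ_{iT}=T^{-1}\bW_i'\bW_i$. The
individual and pooled estimators are
\[
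\hat{\bth}_i=(\bW_i'\bW_i)^{-1}\bW_i'\bs{y}_i,\qquad
\tilde{\bth}=\Bigl(\sum_{i=1}^N\bW_i'\bW_i\Bigr)^{-1}\sum_{i=1}^N\bW_i'\bs{y}_i .
\]

\paragraph*{Notation}
For the forecast period we write $\bw_i=\bw_{i,T+1}$ and
$u_i=\varepsilon_{i,T+1}$. The forecast errors are
$\hat e_i=y_{i,T+1}-\hat{\bth}_i'\bw_i$ and
$\tilde e_i=y_{i,T+1}-\tilde{\bth}'\bw_i$. Angle brackets denote an average
over units, $\av{z_i}=N^{-1}\sum_{i=1}^Nz_i$, and $\|\cdot\|$ is the Euclidean
or spectral norm. The positive constants $c$ and $C$ may change from line to
line and do not depend on $i$, $N$, or $T$. Limits are taken as $N\to\infty$.

\subsection{Assumptions}

The following conditions hold for all $i$ and for $t=1,\dots,T+1$.

\begin{assumption}\label{a1}
$\E(\varepsilon_{it}\mid\bw_{it})=0$, $\E\varepsilon_{it}^2=\sigma_i^2>c$,
$\E\varepsilon_{it}^4<C$, and $\E\|T^{-1/2}\bW_i'\beps_i\|^2<C$. Also,
$\E(u_i\mid\beps_i,\bW_i,\bw_i)=0$ and $\E(u_i\mid\bw_i,\bet_i)=0$.
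\end{assumption}

\begin{assumption}\label{a2}
$\E(\bw_{it}\bw_{it}')=\bQ_i$. Almost surely, $\|\bw_i\|<C$ and the eigenvalues
of $\bQ_{iT}$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}\label{a3}
$\E\bet_i=\bs{0}$, $\E(\bet_i\bet_i')=\bOm$ with $\|\bOm\|<C$, and
$\E(\bw_{it}\bw_{it}'\bet_i)=\bq_i$. The vector $\bet_i$ is independent of
$\varepsilon_{it}$.
\end{assumption}

\begin{assumption}\label{a4}
The collections $(\beps_i,u_i,\bW_i,\bw_i,\bet_i)$, $i=1,\dots,N$, are
independent.
\end{assumption}

These are the parts of PPT's Assumptions 1--6 and~9 that we need. The
conditions on period $T+1$ are spelled out as they are used in PPT's Appendices
B.1 and~B.2. Their Assumptions 7 and~8, on the pooled score and the pooled
covariance matrix, are not used. Heterogeneity is correlated when
$\bq_i\neq\bs{0}$.

\section{Results on forecasting performance}\label{sec:msfe}

Let $\bar{\bQ}_N=\av{\bQ_i}$, $\bar{\bq}_N=\av{\bq_i}$, and
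$\bga=\bar{\bQ}_N^{-1}\bar{\bq}_N$, so that $\bth+\bga$ is the coefficient in
the pooled population regression of $y_{it}$ on $\bw_{it}$. The two scalars
that drive the analysis are
\[
a_i=\bw_i'(\bW_i'\bW_i)^{-1}\bW_i'\beps_i,\qquad b_i=\bw_i'(\bga-\bet_i).
\]
With $\bde=\tilde{\bth}-\bth-\bga$, the forecast errors are exactly
\begin{equation}\label{errors}
\hat e_i=u_i-a_i,\qquad \tilde e_i=u_i-b_i-\bw_i'\bde .
\end{equation}
The quantities in \eqref{main} are defined by PPT as
\begin{align*}
h_{NT}&=\bigl\langle\E\bigl[\bw_i'\bQ_{iT}^{-1}
(T^{-1}\bW_i'\beps_i\beps_i'\bW_i)\bQ_{iT}^{-1}\bw_i\bigr]\bigr\rangle,\\
\psi_{NT}&=T\bigl\langle\E\bigl[\beps_i'\bW_i(\bW_i'\bW_i)^{-1}\bw_i\bw_i'
(\bar{\bQ}_N^{-1}\bar{\bq}_N-\bet_i)\bigr]\bigr\rangle,\\
\Delta_{NT}&=\av{\E(\bw_i'\bet_i)^2}-\bar{\bq}_N'\bar{\bQ}_N^{-1}\bar{\bq}_N .
\end{align*}
In terms of $a_i$ and $b_i$,
\begin{equation}\label{moments}
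T^{-1}h_{NT}=\av{\E a_i^2},\qquad
T^{-1}\psi_{NT}=\av{\E a_ib_i},\qquad
\Delta_{NT}=\av{\E b_i^2}.
\end{equation}
The first two equalities restate the definitions. The third holds because
$\av{\E b_i^2}=\av{\E(\bw_i'\bet_i)^2}-2\bga'\bar{\bq}_N+\bga'\bar{\bQ}_N\bga$.
Finally, put
\[
V_N=\bigl\langle(\bw_i'\bet_i)^2-\E(\bw_i'\bet_i)^2\bigr\rangle .
\]

\begin{proposition}\label{p1}
Under Assumptions \ref{a1}--\ref{a4}, uniformly in $T$,
\begin{align}
\av{\hat e_i^2}&=\av{u_i^2}+T^{-1}h_{NT}+\Op,\label{ind}\\
\av{\tilde e_i^2}&=\av{u_i^2}+\Delta_{NT}+V_N+\Op,\label{pool}\\
\av{\hat e_i\tilde e_i}&=\av{u_i^2}+T^{-1}\psi_{NT}+\Op.\label{cross}
\end{align}
Moreover, $0\le h_{NT}<C$, $0\le\Delta_{NT}<C$, and
$(T^{-1}\psi_{NT})^2\le T^{-1}h_{NT}\Delta_{NT}$.
\end{proposition}

Equation \eqref{ind} is the expansion in PPT's Proposition~1. The expansion in
their Proposition~2 is \eqref{pool} without $V_N$, so it holds if and only if
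\begin{equation}\label{V}
V_N=\Op .
\end{equation}
PPT infer \eqref{V} from $\E(\bw_i'\bet_i)^2<C$, which is not enough
(Example~\ref{e1}). By Lemma~\ref{cheb} in the appendix, the bound
$\E(\bw_i'\bet_i)^4<C$ is enough.

\section{Forecast combinations}\label{sec:comb}

\subsection{The optimal weight}

A weight $\omega$ on the individual forecast and $1-\omega$ on the pooled
forecast gives the error $\tilde e_i-\omega(\tilde e_i-\hat e_i)$. A weight
$\omega^*_{NT}$ minimizes the average of the squared errors if and only if
\begin{equation}\label{foc}
B_N\,\omega^*_{NT}=A_N,\qquad\text{where }
A_N=\av{\tilde e_i(\tilde e_i-\hat e_i)},\quad
B_N=\av{(\tilde e_i-\hat e_i)^2}.
\end{equation}
Denote the denominator and the ratio in \eqref{main} by
\[
D_{NT}=\Delta_{NT}+T^{-1}h_{NT}-2T^{-1}\psi_{NT},\qquad
\omega^\circ_{NT}=(\Delta_{NT}-T^{-1}\psi_{NT})/D_{NT}.
\]
By strict exogeneity we mean that $\E(\beps_i\mid\bW_i,\bw_i,\bet_i)=\bs{0}$
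and $\E(\beps_i\beps_i'\mid\bW_i,\bw_i)=\sigma_i^2\bs{I}_T$.

\begin{proposition}\label{p2}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}
\item[(a)] Suppose that $D_{NT}$ is bounded away from zero. Then \eqref{V}
implies \eqref{main}, that is,
\[
\omega^*_{NT}=\omega^\circ_{NT}+\Op .
\]
If $\omega^\circ_{NT}$ is bounded away from one, then \eqref{main} also implies
\eqref{V}.

\item[(b)] Under strict exogeneity, with or without correlated heterogeneity,
\[
\psi_{NT}=0,\qquad
h_{NT}=\av{\sigma_i^2\,\E(\bw_i'\bQ_{iT}^{-1}\bw_i)}>c,
\]
and, for fixed $T$, \eqref{main} is equivalent to \eqref{V}. If in addition
$\bar{\bq}_N=\bs{0}$ and $\E(\bet_i\bet_i'\mid\bw_i)=\bOm$, as when $\bet_i$ is
independent of the regressors, then $\Delta_{NT}=\av{\E(\bw_i'\bOm\bw_i)}$.
\end{enumerate}
\end{proposition}

Part~(a) allows $T$ to be fixed or to grow with $N$ at any rate. PPT state the
last formula of part~(b) for correlated heterogeneity as well, but
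Example~\ref{e2} shows that it can then fail.

As in PPT's proof, $\omega^*_{NT}$ is computed at the realized values of
$\bw_i$, and expectations are unconditional. One may instead want forecasts at
given nonrandom points $\bw_i$. The identities $\E(\bw_i\bw_i')=\bQ_i$ and
$\E(\bw_i\bw_i'\bet_i)=\bq_i$ must then be dropped. They enter only through the
last equality in \eqref{moments}, so Propositions \ref{p1} and~\ref{p2} remain
valid with $\Delta_{NT}$ defined as
$\av{\E b_i^2}=\av{\bw_i'(\bOm+\bga\bga')\bw_i}$.

\subsection{Signs of the components}

PPT also state that $h_{NT}>0$ and $\Delta_{NT}>0$. Their assumptions allow
$h_{NT}$, $\Delta_{NT}$, and $D_{NT}$ all to vanish (Example~\ref{e3}), but
mild conditions exclude this. The condition in part~(a) below is the
stationarity condition that PPT use to show $\Delta_{NT}\ge0$.

\begin{proposition}\label{p3}
Let Assumptions \ref{a1}--\ref{a4} hold.
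\begin{enumerate}
\item[(a)] If, for each $i$, $\E(\bw_{it}'\bet_i)^2$ is the same for all
$t\le T+1$, then $\Delta_{NT}\ge c\operatorname{tr}\bOm$. If also
$\bOm\ne\bs{0}$, then $D_{NT}\ge\Delta_{NT}/4>0$ for all $T$ above a threshold
that does not depend on $N$.
\item[(b)] If $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are independent and
identically distributed for some $i\le N$, then $h_{NT}>0$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conc}

The trade-off between individual and pooled forecasts is governed by the second
moments of two scalars: the estimation error $a_i$, and the gap $b_i$ between
the pooled population forecast and the true regression function of unit $i$.
The MSFE expansions and the optimal weight follow from this observation and
Chebyshev's inequality. We have not revisited PPT's separate results on fixed
effects forecasts or on estimating the weights.

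\appendix
\section*{Mathematical appendix}

\section{A lemma}

\begin{lemma}[Chebyshev]\label{cheb}
If $\bs{z}_1,\dots,\bs{z}_N$ are independent random vectors with
$\E\|\bs{z}_i\|^2<C$, then $\av{\bs{z}_i}=\av{\E\bs{z}_i}+\Op$. Their
distributions may depend on $N$ and $T$.
\end{lemma}

\begin{proof}
$\E\|\av{\bs{z}_i-\E\bs{z}_i}\|^2=N^{-1}\av{\E\|\bs{z}_i-\E\bs{z}_i\|^2}\le C/N$.
\end{proof}

\section{Proofs of the propositions}

\subsection{Proof of Proposition~\ref{p1}}

Let $v_i=(u_i^2+T^{-1}\beps_i'\beps_i)^{1/2}$ and $m_i=1+\|\bet_i\|$. By
Assumptions \ref{a1} and~\ref{a3}, the moments $\E v_i^4$, $\E m_i^2$, and
$\E(v_i^2m_i^2)=2\sigma_i^2\E m_i^2$ are bounded. Since $\bQ_i=\E\bQ_{iT}$ and
$\bq_i=\E(\bQ_{iT}\bet_i)$, Assumption~\ref{a2} gives $\|\bga\|<C$. It also
gives $\|\bW_i\|\le C\sqrt T$, and hence
\begin{equation}\label{env}
|u_i|+|a_i|\le Cv_i,\qquad |b_i|+|b_i^2-(\bw_i'\bet_i)^2|\le Cm_i .
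\end{equation}

We first remove $\bde$ from \eqref{errors}. The pooled normal equations read
\[
\av{\bQ_{iT}}\,\bde=\av{\bs{g}_i},\qquad
\bs{g}_i=\bQ_{iT}(\bet_i-\bga)+T^{-1}\bW_i'\beps_i .
\]
The $\bs{g}_i$ are independent, $\|\bs{g}_i\|\le C(m_i+v_i)$, and
$\av{\E\bs{g}_i}=\bar{\bq}_N-\bar{\bQ}_N\bga=\bs{0}$. The eigenvalues of
$\av{\bQ_{iT}}$ are at least $c$, so Lemma~\ref{cheb} gives $\bde=\Op$.
Replacing $\tilde e_i$ by $u_i-b_i$ therefore changes $\av{\tilde e_i^2}$ and
$\av{\hat e_i\tilde e_i}$ by at most
$C\|\bde\|\av{v_i+m_i}+C\|\bde\|^2=\Op$.

It remains to average $(u_i-a_i)^2$, $(u_i-b_i)^2$, and $(u_i-a_i)(u_i-b_i)$.
The vectors
\[
\bs{z}_i=\bigl(u_ia_i,\ \ u_ib_i,\ \ a_i^2,\ \ a_ib_i,\ \
b_i^2-(\bw_i'\bet_i)^2\bigr)'
\]
are independent, and $\|\bs{z}_i\|\le C(v_i^2+v_im_i+m_i)$ by \eqref{env}, so
Lemma~\ref{cheb} applies. Assumption~\ref{a1} gives $\E u_ia_i=\E u_ib_i=0$.
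Together with \eqref{moments}, this yields
\[
\bigl\langle(u_ia_i,\ u_ib_i,\ a_i^2,\ a_ib_i,\ b_i^2)\bigr\rangle
=\bigl(0,\ 0,\ T^{-1}h_{NT},\ T^{-1}\psi_{NT},\ \Delta_{NT}+V_N\bigr)+\Op .
\]
Multiplying out the three products proves \eqref{ind}--\eqref{cross}.

The inequalities follow from \eqref{moments}, the Cauchy--Schwarz inequality,
and the bounds $Ta_i^2\le C\|T^{-1/2}\bW_i'\beps_i\|^2$ and
$b_i^2\le Cm_i^2$.\qed

\subsection{Proof of Proposition~\ref{p2}}

(a) By Proposition~\ref{p1}, $\omega^\circ_{NT}$ is bounded and
\begin{equation}\label{AB}
A_N=D_{NT}\,\omega^\circ_{NT}+V_N+\Op,\qquad B_N=D_{NT}+V_N+\Op .
\end{equation}
Thus \eqref{foc} becomes
\[
B_N(\omega^*_{NT}-\omega^\circ_{NT})=(1-\omega^\circ_{NT})V_N+\Op .
\]
Under \eqref{V}, the right side is $\Op$ and $B_N>D_{NT}/2$ with probability
tending to one, which proves \eqref{main}. Conversely, $\E|V_N|<C$ gives
$B_N=O_p(1)$. Under \eqref{main} the left side is then $\Op$, and dividing by
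$1-\omega^\circ_{NT}$ gives \eqref{V}.

(b) Strict exogeneity gives $\E(a_i\mid\bW_i,\bw_i,\bet_i)=0$, so
$\psi_{NT}=0$. It also gives
$\E(Ta_i^2\mid\bW_i,\bw_i)=\sigma_i^2\bw_i'\bQ_{iT}^{-1}\bw_i$, which exceeds
$c$ because the intercept makes $\|\bw_i\|\ge1$. Hence $c/T<D_{NT}<C$ and
$1-\omega^\circ_{NT}=h_{NT}/(TD_{NT})>c/T$, so both directions of part~(a)
apply for fixed $T$. The last claim follows by conditioning on $\bw_i$ in the
definition of $\Delta_{NT}$.\qed

\subsection{Proof of Proposition~\ref{p3}}

(a) By the hypothesis and Assumptions \ref{a2} and~\ref{a3}, the second moment
of $\bw_{it}'(\bga-\bet_i)$ is the same for all $t\le T+1$. Averaging over
$t\le T$,
\[
\E b_i^2=\E\bigl[(\bga-\bet_i)'\bQ_{iT}(\bga-\bet_i)\bigr]
\ge c\,\E\|\bga-\bet_i\|^2\ge c\operatorname{tr}\bOm .
\]
The second claim follows because, by Proposition~\ref{p1}, $h_{NT}<C$ and
$D_{NT}\ge(\sqrt{\Delta_{NT}}-\sqrt{h_{NT}/T})^2$.

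(b) Let $\mu\ne0$ be a point in the support of $\varepsilon_{i1}$, and let
$\bs{\tau}$ be the vector of $T$ ones. Since $\bs{\tau}$ is the first column of
$\bW_i$,
\[
|a_i-\mu|=|\bw_i'(\bW_i'\bW_i)^{-1}\bW_i'(\beps_i-\mu\bs{\tau})|
\le C\max_{t\le T}|\varepsilon_{it}-\mu| .
\]
The right side is below $|\mu|$ with positive probability, so
$\E a_i^2>0$.\qed

\section{Counterexamples: Why the qualifications are needed}

The examples play no part in the proofs. Each has an intercept, one bounded
regressor $x_{it}$, and independent units. Each satisfies Assumptions
\ref{a1}--\ref{a4} and PPT's Assumptions 1--9. Let $s_i=\pm1$ with equal
probability. The variables $s_i$, $\zeta_i$, and $\varepsilon_{it}$, $t\ge1$,
are mutually independent, and $\varepsilon_{it}$ is standard normal unless
stated otherwise.

\begin{example}[Condition \eqref{V} cannot be dropped]\label{e1}
Let $T$ be even, $x_{it}=(-1)^ts_i$, and $\bet_i=(\zeta_i,0)'$. Here
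$\zeta_i=\pm2^i$ with probability $4^{-i}/2$ each, and $\zeta_i=0$ otherwise.
Then $\bQ_{iT}=\bs{I}_2$, $\bq_i=\bs{0}$, and $\E\zeta_i^2=1$, so
$h_{NT}=2$, $\psi_{NT}=0$, $\Delta_{NT}=1$, and $\omega^\circ_{NT}=T/(T+2)$.
By the Borel--Cantelli lemma only finitely many $\zeta_i$ are nonzero, so
$V_N\to-1$ almost surely. By \eqref{AB}, $\omega^*_{NT}\to0$ in probability,
and \eqref{main} fails.
\end{example}

\begin{example}[$\Delta_{NT}$ under correlated heterogeneity]\label{e2}
Let $\bet_i=(0,\zeta_i)'$, where $\zeta_i=\pm1$ with equal probability, and let
$x_{it}=(-1)^ts_i\sqrt{2+\zeta_i}$. The regressor is strictly exogenous,
$\bQ_i=\operatorname{diag}(1,2)$, and $\bq_i=(0,1)'$. Hence
$\Delta_{NT}=2-\frac12=\frac32$, whereas $\av{\E(\bw_i'\bOm\bw_i)}=2$.
\end{example}

\begin{example}[The denominator can vanish]\label{e3}
Let $\bet_i=\bs{0}$ and let $\varepsilon_{i1}=\pm1$ with equal probability. Let
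$\varepsilon_{i2}=\pm\sqrt3$ with probability $1/6$ each, and
$\varepsilon_{i2}=0$ otherwise. With
$r_i=\varepsilon_{i1}/(\varepsilon_{i1}-\varepsilon_{i2})$, set
\[
(x_{i1},x_{i2},x_{i3})=
\begin{cases}
s_i\,(-\tfrac34,\tfrac14,\tfrac14)&\text{if }\varepsilon_{i2}=0,\\
s_i\,(0,1,r_i)&\text{otherwise}.
\end{cases}
\]
Put $x_{i4}=-x_{i1}-x_{i2}-x_{i3}$ and continue with period four. Given
$\varepsilon_{i2}\ne0$, the first two moments of $r_i$ are $-1/2$ and $1$. It
follows that $x_{i1},\dots,x_{i4}$ have mean zero, variance $3/8$, and pairwise
covariance $-1/8$, so $x_{it}$ is covariance stationary. It is weakly
exogenous, because $x_{i1}$ and $x_{i2}$ depend only on $s_i$ and
$|\varepsilon_{i2}|$. Since $|x_{i2}-x_{i1}|=1$, the eigenvalue bounds hold for
all $T\ge2$.

Now take $T=2$. Then $a_i$ is the value at $x_{i3}$ of the line through
$(x_{i1},\varepsilon_{i1})$ and $(x_{i2},\varepsilon_{i2})$, which is zero by
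construction. Also $b_i=0$. Thus $h_{NT}=\psi_{NT}=\Delta_{NT}=D_{NT}=0$, and
the ratio in \eqref{main} is undefined.
\end{example}

\begin{thebibliography}{9}

\bibitem[Babii et~al.(2025)]{BBGS}
Babii, A., Barbaglia, L., Ghysels, E., and Striaukas, J. (2025).
Nowcasting and aggregation: Why small Euro area countries matter.
arXiv:2509.24780.

\bibitem[Bates and Granger(1969)]{BG}
Bates, J.~M. and Granger, C.~W.~J. (1969).
The combination of forecasts.
\emph{Operational Research Quarterly}, 20(4):451--468.

\bibitem[Granger and Ramanathan(1984)]{GR}
Granger, C.~W.~J. and Ramanathan, R. (1984).
Improved methods of combining forecasts.
\emph{Journal of Forecasting}, 3(2):197--204.

\bibitem[Hsu et~al.(2014)]{HKZ}
Hsu, D., Kakade, S.~M., and Zhang, T. (2014).
Random design analysis of ridge regression.
\emph{Foundations of Computational Mathematics}, 14(3):569--600.

\bibitem[Kutta et~al.(2025)]{KSD}
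Kutta, T., Schumann, M., and Dette, H. (2025).
Inference for forecasting accuracy: Pooled versus individual estimators in
high-dimensional panel data. arXiv:2512.15592.

\bibitem[Pesaran, Pick, and Timmermann(2024)]{PPT}
Pesaran, M.~H., Pick, A., and Timmermann, A. (2024).
Forecasting with panel data: Estimation uncertainty versus parameter
heterogeneity. arXiv:2404.11198. Numbering refers to the version dated
January 30, 2026.

\bibitem[White(1980)]{White}
White, H. (1980).
Using least squares to approximate unknown regression functions.
\emph{International Economic Review}, 21(1):149--170.

\end{thebibliography}

\end{document}
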